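\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\WW}{\mathsf{W}}
\newcommand{\JJ}{\mathsf{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}
\title{On the Capacity with Rate-Limited Noisy Side Information at
Transmitter or Receiver:\\ Exact Results Above a Power Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A channel with input power $P$, white Gaussian interference of power $Q$ and
white Gaussian noise of power $N_0$ is studied. Any number of sensors observe
the interference in independent Gaussian noises and describe it non-causally
over links of finite rate. The capacity is found exactly when all links end at
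the transmitter and $P\ge K_0(Q+N_0)^2/N_0$, where $K_0$ is an absolute
constant. It equals $\frac12\log(1+\frac{P}{D+N_0})$, where $D$ is the least
mean squared error with which the sensors can describe the interference. The
capacity is also found when all links end at the receiver and $P\ge8(Q+N_0)$.
Above both thresholds the second capacity is strictly larger, for all positive
finite link rates. The equivalence of transmitter and receiver side
information is therefore lost. The transmitter result rests on a more general
bound: above the first threshold, no side information is more useful to the
transmitter than an observation in Gaussian noise that has the same mutual
information with the interference. For $Q\ge2N_0$, that threshold is the best
possible up to the value of $K_0$.
\end{abstract}

\section{INTRODUCTION}
Consider $n$ uses of the channel
\begin{equation}
Y=X+S+Z_0,\label{eq:chan}
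\end{equation}
where the input $X$ has power $P$, and the interference
$S\sim\mathcal N(0,Q\mathbf I_n)$ and the noise
$Z_0\sim\mathcal N(0,N_0\mathbf I_n)$ are independent. Peng and
Rajan~\cite{PR}, extending Costa~\cite{Costa}, showed that observations of $S$
in independent Gaussian noises of powers $N_1,\dots,N_L$ give the capacity
\begin{equation}
\frac12\log\Big(1+\frac{P}{\mu Q+N_0}\Big),\qquad
\mu=\frac{1}{1+\sum_kQ/N_k},\label{eq:PR}
\end{equation}
whichever terminal holds them. Here the observations are made by remote
sensors and reach a terminal over links of finite rate. Above a power
threshold that depends only on $Q$ and $N_0$, we compute the capacity when the
links end at the transmitter and when they end at the receiver. Both have the
form~(\ref{eq:PR}) with each term $Q/N_k$ discounted, and the capacity with
the links at the transmitter is strictly smaller.

The main work is the outer bound for the transmitter. The outer bounds
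of~\cite{PR,Costa} reveal the side information to both terminals. That step
cannot be tight here. If the receiver also hears the sensors, they can save
rate by binning, and the receiver can undo the binning with the help of $Y$.
One has to show that a transmitter alone gains nothing from such descriptions,
which leave $S$ with a small conditional entropy but a large conditional
variance. We prove this, above the threshold, for side information of any form.

Rate-limited descriptions of a channel state were introduced by Heegard and
El~Gamal~\cite{HE}, and for the receiver by Ahlswede and Han~\cite{AH}, who
conjectured that compress-and-forward is optimal. With a description at the
transmitter, the capacity is known if the receiver knows the state~\cite{RSS}.
It is also known if one sensor sees the entire disturbance without noise
($N_0=N_1=0$). A link of rate $R_1$ then adds exactly $R_1$ to the capacity at
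either terminal~\cite{Kim,BLM,LM}, so the equivalence survives in that case.
For the receiver, the modulo-sum channel was solved in~\cite{ARY}. General
upper bounds were given in~\cite{TU,EGN}, and~\cite{EGN} evaluates them for a
Gaussian example. We know of no earlier exact capacity for~(\ref{eq:chan})
with $Q,N_0>0$ and a positive finite link rate, at either terminal.

The sensor rates are handled as in the Gaussian CEO
problem~\cite{Oohama,PTR}, in the Fisher information form of~\cite{EU}. Both
outer bounds use a stability estimate for Stam's inequality that does not
depend on the dimension (Lemma~\ref{lem:loc}). Its proof combines the
optimality conditions of rate-distortion theory~\cite{Csiszar} with an
auxiliary observation whose noise is correlated in the manner of~\cite{AV}.
For earlier refinements of Stam's inequality see~\cite{Courtade,ELS}. The
extremal problem behind the receiver bound also arises for the
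Z-interference channel. Liu~\cite{Liu} showed that its Gaussian solution can
fail at low power and is a local optimum at higher power. Our use of
transportation distance to compare entropies follows~\cite{PW}.

All observations are non-causal, and the sensors do not know the message.
Section~\ref{sec:model} states and proves the capacity results.
Section~\ref{sec:gen} evaluates them for one sensor and discusses general side
information and the threshold. Section~\ref{sec:concl} concludes.

\section{SYSTEM MODEL, CAPACITY and ACHIEVABILITY}\label{sec:model}
\subsection{Channel Model}
Sensor $k\in\cL=\{1,\dots,L\}$ observes $M_k=S+Z_k$, where
$Z_k\sim\mathcal N(0,N_k\mathbf I_n)$. It sends a function $T_k$ of $M_k$ that
takes at most $e^{nR_k}$ values. We write $T=(T_1,\dots,T_L)$. The message $W$
is uniform on a finite set, and $W,S,Z_0,\dots,Z_L$ are independent. All
variances and link rates are positive and finite, and logarithms are natural.
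The input satisfies $\E|X|^2\le nP$.

Let $C_{\rm T}$ be the capacity when $X$ is a function of $(W,T)$ and the
decoder sees $Y$. Let $C_{\rm R}$ be the capacity when $X$ is a function of
$W$ and the decoder sees $(Y,T)$. In both cases the sensor maps are part of
the code, and the average error probability must tend to zero.

From here on, \emph{all entropies, mutual informations and divergences are
divided by $n$}. For random vectors we put $\ip AB=\frac1n\E[A\cdot B]$ and
$\|A\|^2=\ip AA$. We also put $G=S+Z_0$.

\subsection{Channel Capacity}
For $r\in[0,\infty)^L$ and $\cA\subseteq\cL$, let
\[
\Lambda_\cA(r)=\frac1Q+\sum_{k\in\cA}\frac{1-e^{-2r_k}}{N_k}.
\]
For $a\ge0$, let $D(a)$ be the minimum of $1/\Lambda_\cL(r)$ over all $r$ such
that
\begin{equation}
\sum_{k\in\cA}R_k\ge\sum_{k\in\cA}r_k+
\frac12\log\frac{a+\Lambda_\cL(r)}{a+\Lambda_{\cA^c}(r)}
\qquad\text{for all }\cA\subseteq\cL.\label{eq:BT}
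\end{equation}
In particular, $D(0)$ is the optimal distortion of the Gaussian CEO
problem~\cite{Oohama,PTR}.

\begin{thm}\label{thm:main}
There is an absolute constant $K_0\ge8$ such that the following hold.
\begin{enumerate}
\item If $P\ge K_0(Q+N_0)^2/N_0$, then
$C_{\rm T}=\frac12\log\big(1+\frac{P}{D(0)+N_0}\big)$.
\item If $P\ge8(Q+N_0)$, then
$C_{\rm R}=\frac12\log\big(1+\frac{P}{D(a)+N_0}\big)$ with $a=\frac1{P+N_0}$.
This capacity does not increase if the transmitter also receives $T$.
\item If $P\ge K_0(Q+N_0)^2/N_0$, then $C_{\rm T}<C_{\rm R}$.
\end{enumerate}
\end{thm}

\emph{Remark:} Both formulas are~(\ref{eq:PR}) with $Q/N_k$ multiplied by
$1-e^{-2r_k}$. They tend to~(\ref{eq:PR}) as all link rates grow. We do not
evaluate $K_0$.

The outer bound in part 1 comes from the following theorem, which holds at
every block length and does not involve sensors.

\begin{thm}\label{thm:gen}
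Let $P\ge K_0(Q+N_0)^2/N_0$. Let $T$ be any random variable with values in a
standard Borel space and $I(S;T)\le I_0<\infty$. Let $W$ take finitely many
values, and let $W$, $(S,T)$ and $Z_0$ be independent. If $X$ is a function of
$(W,T)$ with $\|X\|^2\le P$, then
\[
I(W;Y)\le\frac12\log\Big(1+\frac{P}{Qe^{-2I_0}+N_0}\Big).
\]
\end{thm}

We prove the outer bounds first and achievability afterwards.

\subsection{Tools for the Outer Bounds}
Let $\phi_t$ be the density of $\mathcal N(0,t\mathbf I_n)$. The letter $Z$
denotes a standard Gaussian vector independent of the other variables. Put
\[
\hh(t)=\tfrac12\log(2\pi et),\qquad
\cc_t(A)=\hh(t)+\frac{\|A\|^2-t}{2t},\qquad
\DD_t(A|K)=\cc_t(A)-h(A|K).
\]
Thus $\cc_t(A)=-\frac1n\E\log\phi_t(A)$, and $\DD_t(A|K)\ge0$ is the average
divergence of the conditional law of $A$ from $\phi_t$. Factoring a joint
Gaussian density in two ways gives, for $0<x<y$ and any $A,B$ of finite norm,
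\begin{equation}
\cc_x(A)-\cc_{x(1-x/y)}\big(A-\tfrac xyB\big)=\cc_y(B)-\cc_{y-x}(B-A).
\label{eq:bayes}
\end{equation}

The score $\rho$ of $A$ given $K$ is the gradient of the logarithm of the
conditional density, evaluated at $A$. We write $\JJ(A|K)=\|\rho\|^2$. When
this and $\|A\|$ are finite, $\E[\rho|K]=0$ and $\ip A\rho=-1$. We use Stam's
inequality, the integrated Blachman--Stam inequality and the entropy power
inequality~\cite{DCT}. Their conditional forms, which follow by Jensen's
inequality, are
\begin{gather}
h(A|K)\ge\hh\big(1/\JJ(A|K)\big),\label{eq:stam}\\
h(A+\sqrt tZ|K)\le h(A|K)+\tfrac12\log\big(1+t\JJ(A|K)\big),\label{eq:smooth}\\
h(A|K)\ge\hh(x)\ \Longrightarrow\ h(A+\sqrt tZ|K)\ge\hh(x+t).\label{eq:epi}
\end{gather}
Let $n\WW_t(A|K)^2$ be the average squared quadratic Wasserstein distance
between the conditional law of $A$ and $\phi_t$. Talagrand's
inequality~\cite{Tal} gives
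\begin{equation}
\|\E[A|K]\|^2\le\WW_t(A|K)^2\le2t\,\DD_t(A|K).\label{eq:tal}
\end{equation}

If $A\sim\phi_t$, the maximum entropy bound gives
$\|\E[A|K]\|^2\le t(1-e^{-2I(A;K)})$. The score of $G$ given $T$ is
$-\E[Z_0|G,T]/N_0$, and $I(Z_0;G,T)=h(G|T)-h(S|T)$. Hence
\begin{equation}
N_0\,\JJ(G|T)\le1-e^{-2[h(G|T)-h(S|T)]}.\label{eq:JG}
\end{equation}

The next lemma reveals the coarse structure of a vector. Any variance that
then remains above the inverse Fisher information must come with extra entropy.

\begin{lem}\label{lem:loc}
Let $K$ take finitely many values, and let $\|A\|<\infty$. Suppose that, given
$K$, the vector $A$ has a positive smooth density with score $\rho$ and
$\|\rho\|<\infty$. Let $v=1/\JJ(A|K)$ and $b\ge5v$. There is a vector $V$,
generated from $(A,K)$ with independent randomness, with the following
properties. Here $\hat V=\E[V|A,K]$, $d=\|A-V\|^2$ and $m=\|V-\hat V\|^2$.
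\begin{itemize}
\item[(a)] $\E[A|V,K]=V$, $\ip V\rho=-m/b$, and $d-v\ge3m/5$.
\item[(b)] If $A-(V,K)-V^\circ$ is a Markov chain, then
$I(A;V|V^\circ,K)\le\|V-V^\circ\|^2/(2b)$.
\item[(c)] $h(A|V,K)\ge\hh(v)+\dfrac{5(d-v)}{18b}$.
\end{itemize}
\end{lem}

\emph{Proof:} Rescale so that $v=1$.

\emph{Construction.} Condition on a value of $K$, and let $f$ be the density
of $A$. Choose $q$ to maximize $\E\log(q*\phi_b)(A)$ among measures of mass at
most one. A maximizer exists because this set is vaguely compact and the
objective is upper semicontinuous by Fatou's lemma. The maximum is finite, so
$q$ has mass one. Put $g=q*\phi_b$. Differentiating along $(1-t)q+t\delta_y$
at $t=0$, by monotone convergence, gives
\begin{equation}
\E\big[\phi_b(A-y)/g(A)\big]\le1\qquad\text{for all }y.\label{eq:kkt}
\end{equation}
The $q$-average of the left side is one, so equality holds $q$-almost
everywhere. Given $A=x$, draw $V$ from $\phi_b(x-y)q(dy)/g(x)$. Then $V\sim q$,
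and the density of $A$ given $V=y$ is $f(x)\phi_b(x-y)/g(x)$. Applying
(\ref{eq:kkt}) at $y+bz$ gives
\begin{equation}
\E\big[e^{z\cdot(A-V)}\,\big|\,V,K\big]\le e^{b|z|^2/2}
\qquad\text{for all }z.\label{eq:subg}
\end{equation}

\emph{Part (a).} By~(\ref{eq:subg}), $\E[A|V,K]=V$ and $d\le b$. Since
$\nabla\log g(A)=(\hat V-A)/b$, the score of $A$ given $(V,K)$ is
$\rho+(V-\hat V)/b$. Its two terms are orthogonal, so
\[
\JJ(A|V,K)=1+u,\qquad u=m/b^2.
\]
The inner product of this score with $A-V$ is $-1$. Also $\ip A\rho=-1$ and
$\ip{A-V}{V-\hat V}=-m$. Therefore $\ip V\rho=-m/b$. The Cauchy--Schwarz
inequality for $A-\hat V$ and $\rho$ now gives $d-m\ge(1-m/b)^2$, that is,
\begin{equation}
d-1\ge b(b-2)u+b^2u^2\ge3m/5.\label{eq:dm}
\end{equation}

\emph{Part (b).} Condition on $K$, and let $q^\circ$ be the law of $V^\circ$.
Nonnegativity of divergence gives
\[
nI(A;V^\circ)\ge\E\log\phi_b(A-V^\circ)-\E\log(q^\circ*\phi_b)(A).
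\]
Equality holds for $V^\circ=V$. By the choice of $q$, therefore,
\[
I(A;V|K)-I(A;V^\circ|K)\le\big(\|A-V^\circ\|^2-d\big)/(2b).
\]
By the Markov chain and $\E[A|V,K]=V$, this is (b).

\emph{Part (c).} Put $v'=1/(1+u)\le1$. For $\gamma>0$ define, with the same $Z$,
\[
B=A-Z/\sqrt\gamma,\qquad F=A+v'\sqrt\gamma\,Z=(1+v'\gamma)A-v'\gamma B,
\]
and let $j(\gamma)=2I(A;B|V,K)-\log(1+v'\gamma)$. Let $e(\gamma)$ be the
minimum mean squared error per coordinate in estimating $A$ from $(B,V,K)$.
The I-MMSE formula~\cite{GSV} says that
$j'(\gamma)=e(\gamma)-v'/(1+v'\gamma)$. Since $\JJ(A|B,V,K)=1/v'+\gamma$, the
Cram\'er--Rao inequality gives $j'\ge0$. As $j(0)=0$, also $j\ge0$.

Applying~(\ref{eq:smooth}) to $B$ gives
\begin{equation}
j(\gamma)\le2\big[h(A|V,K)-\hh(v')\big].\label{eq:jup}
\end{equation}
Applying it to $F$, and using $h(F|B,V,K)=h(A|B,V,K)+\log(1+v'\gamma)$, gives
$I(F;B|V,K)\le j(\gamma)/2$. The vector $F-V$ satisfies~(\ref{eq:subg}) with
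$b+\gamma$ in place of $b$. The Donsker--Varadhan inequality with linear test
functions therefore gives
\[
\|\E[F|B,V,K]-V\|^2\le2(b+\gamma)I(F;B|V,K)\le(b+\gamma)j(\gamma).
\]
The left side equals
$d+v'^2\gamma-(1+v'\gamma)^2e(\gamma)=d-v'-(1+v'\gamma)^2j'(\gamma)$. Hence
$\tilde\jmath=bj/5$ satisfies
\[
(1+\gamma)^2\tilde\jmath\,'+(5+\gamma)\tilde\jmath\ge d-v'.
\]
Integrate over $[0,1]$ with the integrating factor $(1+\gamma)e^{-4/(1+\gamma)}$.
This gives
\[
\tilde\jmath(1)\ge(d-v')\,\frac{e^2}2\int_2^4\frac{e^{-z}}z\,dz\ge\frac{d-v'}6,
\]
since the integral is $E_1(2)-E_1(4)=0.045121\ldots$, while
$1/(3e^2)=0.045111\ldots$ By~(\ref{eq:jup}) and $1-v'\ge u-u^2$,
\[
2\big[h(A|V,K)-\hh(1)\big]\ge-u+\frac5{6b}\big(d-1+u-u^2\big).
\]
By~(\ref{eq:dm}), the right side exceeds $5(d-1)/(9b)$ by at least
\[
u\Big[\frac{5(b-2)}{18}+\frac5{6b}-1\Big]+u^2\Big[\frac{5b}{18}-\frac5{6b}\Big].
\]
Both brackets are nonnegative for $b\ge5$. \hfill$\blacksquare$

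We next record what the link rates imply. For a given code, put
$r_k=I(M_k;T_k|S)$. The score of $S$ given $T_\cA=(T_k)_{k\in\cA}$ is
$-S/Q+\sum_{k\in\cA}\E[Z_k|S,T_k]/N_k$. Given $S$, the terms of the sum are
independent and centered, and $I(Z_k;S,T_k)=r_k$. The pairs $(M_k,T_k)$ are
independent given $S$ as well. It follows that
\begin{equation}
\JJ(S|T_\cA)\le\Lambda_\cA(r),\qquad
I(S;T_\cA|T_{\cA^c})\le\sum_{k\in\cA}(R_k-r_k).\label{eq:sens}
\end{equation}
We also need the following standard reduction (cf.~\cite{PTR}).

\begin{lem}\label{lem:red}
Let $a\ge0$ and $a+x>0$. Suppose that some $r\in[0,\infty)^L$ satisfies
\[
\tfrac12\log(a+x)\le\Phi(\cA):=\sum_{k\in\cA}(R_k-r_k)
+\tfrac12\log\big(a+\Lambda_{\cA^c}(r)\big)
\]
for all $\cA\subseteq\cL$, including $\cA=\emptyset$. Then $x\le1/D(a)$.
\end{lem}

\emph{Proof:} Since $D(a)\le Q$, we may assume $x>1/Q$, which forces $r\ne0$.
Choose $r$ with the least $\sum r_k$. If $\Lambda_\cL(r)=x$, then $r$
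satisfies~(\ref{eq:BT}) and we are done. Suppose $\Lambda_\cL(r)>x$. Some
constraint is tight, or else a positive $r_k$ could be lowered. The tight sets
minimize the submodular function $\Phi$, so their intersection $\cA_0$ is
tight. Since $\Phi(\cA_0)<\Phi(\emptyset)$, some $k\in\cA_0$ has $r_k>0$.
Lowering this $r_k$ slightly raises $\Phi$ on every tight set and preserves the
other constraints. This contradicts the choice of $r$. \hfill$\blacksquare$

\subsection{Outer Bound with Side Information at the Transmitter}
\emph{Proof of Theorem~\ref{thm:gen}:} Rescale so that $Q+N_0=1$, and put
$\omega=1/(N_0P)$. Then $1/P\le\omega\le1/K_0$. All constants in $O(\cdot)$ are
absolute, and $\omega$ is assumed small. Define
\[
D=Qe^{-2I_0},\quad\sigma^2=D+N_0,\quad\kappa=1-\sigma^2,\quad
s=P+\sigma^2,\quad\alpha=P/s,\quad\hat S=\E[S|T].
\]
Suppose, for a contradiction, that
\begin{equation}
I(W;Y)>\hh(s)-\hh(\sigma^2).\label{eq:hyp}
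\end{equation}
We will see that $G$ must then have an excess variance $\epsilon>0$ given $T$.
Step~4 shows that the part of $G$ responsible for it is contained in a coarse
version of $Y$. Step~5 shows that this would make a Gaussian vector too
predictable. Since $\epsilon$ may be arbitrarily small, every error term has
to be proportional to $\epsilon$.

\emph{Step 1: The excess variance.} Put
\[
\epsilon=\|G-\hat S\|^2-\sigma^2\le1,\qquad\eta=h(G|T)-\hh(\sigma^2).
\]
Since $h(S|T)\ge\hh(D)$, (\ref{eq:epi}) gives $\eta\ge0$. Given $T$, the vectors
$X$ and $G$ are independent. So $\|Y-\hat S\|^2\le s+\epsilon$, or
\begin{equation}
\cc_s(Y-\hat S)\le\hh(s)+\epsilon/(2s).\label{eq:cs}
\end{equation}
Also $I(W;Y)\le I(W;Y|T)=h(Y|T)-h(G|T)$. With~(\ref{eq:hyp}) this gives
\begin{equation}
\eta+\DD_s(Y-\hat S|T)<\epsilon/(2s).\label{eq:slack}
\end{equation}
In particular $\epsilon>0$.

Let $\rho$ be the score of $G$ given $T$. By~(\ref{eq:stam}) and~(\ref{eq:JG}),
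$e^{-2\eta}\le\sigma^2\|\rho\|^2\le1+\frac D{N_0}(1-e^{-2\eta})$. Hence
\begin{equation}
\big|\sigma^2\|\rho\|^2-1\big|\le2\eta/N_0\le\omega\epsilon.\label{eq:J}
\end{equation}
Define $\xi=G-\hat S+\sigma^2\rho$. Expanding the square gives
\begin{equation}
\E[\xi|T,W]=0,\qquad\|\xi\|^2=\epsilon+O(\omega\epsilon).\label{eq:xi}
\end{equation}

By~(\ref{eq:tal}) and~(\ref{eq:slack}), $\WW_s(Y-\hat S|T)^2\le\epsilon$.
Likewise $\WW_{\sigma^2}(G-\hat S|T)^2\le\epsilon$, because
$\DD_{\sigma^2}(G-\hat S|T)=\epsilon/(2\sigma^2)-\eta$. Convolution does not
increase Wasserstein distance, so
\begin{equation}
\WW_s(X+\sigma Z|T)\le2\sqrt\epsilon.\label{eq:WX}
\end{equation}

\emph{Step 2: A lower bound on information about $T$.} Let $\Omega$ be any
random variable, let $U$ be a function of $\Omega$ with $\|U\|<\infty$, and let
$t\ge P$. Put
\[
w=\WW_{t+4\sigma^2}(U-\hat S+2\sigma Z|T)^2,\qquad\ell=2\sigma^2,\qquad
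\theta=\ell/t,\qquad\nu=(\kappa+\ell)\Big(1-\frac{\kappa+\ell}{\kappa+t}\Big)\le2.
\]
Let $G'$ have the law of $G$ given $T$, and be independent of $\Omega$ given
$T$. Let $Z'\sim\phi_{\sigma^2(1-2\theta)}$ be independent of everything else,
and put
\begin{equation}
H=G'-\hat S+Z'+(1-\theta)\Big(\hat S-\frac\kappa{\kappa+t}U\Big).\label{eq:H}
\end{equation}
We claim that
\begin{equation}
I(\Omega;T)\ge\cc_{\kappa+t}(U)-\cc_t(U-\hat S)+\DD_\nu(H|\Omega)
-O\big(\omega(\epsilon+w)\big).\label{eq:bridge}\end{equation}

To prove this, let $\Psi=G'+Z'+\theta(U-\hat S)$, so that
$H=\Psi-\frac{\kappa+\ell}{\kappa+t}U$. Then
\begin{equation}
I(\Omega;T)\ge I(\Omega;\Psi)-I(\Omega;\Psi|T)
=h(\Psi)-h(H|\Omega)-h(\Psi|T)+h(G'+Z'|T).\label{eq:four}
\end{equation}
Write $Z'=2\sigma\theta Z+Z''$ with independent white Gaussian terms. The
variance of $Z''$ is $\sigma^2(1-2\theta-4\theta^2)\ge\sigma^2/2$. Take an
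optimal coupling for each value of $T$. This produces
$\Gamma\sim\phi_{t+4\sigma^2}$, independent of $T$, with
$\|U-\hat S+2\sigma Z-\Gamma\|^2=w$. We generate $\Gamma$ from $(T,U,Z)$ and
independent randomness. Put
\[
\Psi^*=G'+\theta\Gamma+Z''.
\]
Then $\Psi^*-G'\sim\phi_{\sigma^2}$ is independent of $(T,G')$. Moreover
$\Psi^*\sim\phi_{\kappa+\ell}$ and $\|\Psi-\Psi^*\|^2=\theta^2w$.

Both $\Psi$ and $\Psi^*$ contain the independent summand $Z''$. By convexity,
the divergence between their laws is at most $\theta^2w/\sigma^2$. Thus
\begin{equation}
h(\Psi)\ge\cc_{\kappa+\ell}(\Psi)-O(\omega w).\label{eq:b1}
\end{equation}

Let $\rho^*$ be the score of $\Psi^*$ given $T$. The Hessian of minus the
logarithm of that conditional density is at most $\mathbf I_n/\sigma^2$, as it
is for any convolution with $\phi_{\sigma^2}$. Bound $h(\Psi|T)$ by the cross
entropy with this density and use Taylor's formula:
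\[
h(\Psi|T)\le h(\Psi^*|T)-\ip{\rho^*}{\Psi-\Psi^*}+\theta^2w/(2\sigma^2).
\]
By~(\ref{eq:smooth}), (\ref{eq:slack}) and~(\ref{eq:J}),
$h(\Psi^*|T)\le\hh(\ell)+O(\omega\epsilon)$. The score of an independent sum is
the conditional mean of the score of either summand. Averaging the two
expressions gives
\[
\Psi^*-\hat S+\ell\rho^*=\E[\xi'|\Psi^*,T],
\]
where $\xi'$ is $\xi$ evaluated at $(G',T)$. Therefore
\[
-\ip{\rho^*}{\Psi-\Psi^*}\le
\frac{\|\Psi-\hat S\|^2-\|\Psi^*-\hat S\|^2}{2\ell}+\frac{\|\xi\|\sqrt w}{t}.
\]
Since $\|\Psi^*-\hat S\|^2=\ell+\epsilon$, we obtain
\begin{equation}
h(\Psi|T)\le\cc_\ell(\Psi-\hat S)-\frac\epsilon{2\ell}
+O\big(\omega(\epsilon+w)\big).\label{eq:b2}
\end{equation}

Finally, (\ref{eq:epi}) gives
\begin{equation}
h(G'+Z'|T)\ge\hh\big(\ell(1-\theta)\big)
=\cc_{\ell(1-\theta)}\big(\Psi-\hat S-\theta(U-\hat S)\big)
-\frac\epsilon{2\ell(1-\theta)}.\label{eq:b3}
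\end{equation}
Insert~(\ref{eq:b1})--(\ref{eq:b3}) and $h(H|\Omega)=\cc_\nu(H)-\DD_\nu(H|\Omega)$
in~(\ref{eq:four}). The two explicit multiples of $\epsilon$ cancel up to
$O(\epsilon/t)$. Apply~(\ref{eq:bayes}) to $(A,B)=(\Psi,U)$ with
$(x,y)=(\kappa+\ell,\kappa+t)$, and to $(A,B)=(\Psi-\hat S,U-\hat S)$ with
$(x,y)=(\ell,t)$. The terms $\cc_{t-\ell}(U-\Psi)$ cancel, and~(\ref{eq:bridge})
follows.

\emph{Step 3: What the output and the message reveal.} Apply~(\ref{eq:bridge})
with $\Omega=(Y,W)$, $U=Y$ and $t=s$. Then $w\le\epsilon$. Write $H_1$,
$\theta_1$ and $\nu_1$ for the corresponding $H$, $\theta$ and $\nu$, and put
$\beta=\kappa/(\kappa+s)\le\omega$. By~(\ref{eq:hyp}), $\eta\ge0$
and~(\ref{eq:cs}),
\[
I(Y,W;T)=h(Y)-I(W;Y)-h(G|T)\le\cc_{\kappa+s}(Y)-\cc_s(Y-\hat S)+\epsilon/(2s).
\]
Comparing this with~(\ref{eq:bridge}), and then using~(\ref{eq:tal}), we find
\begin{equation}
\DD_{\nu_1}(H_1|Y,W)=O(\omega\epsilon),\qquad
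\|\E[\hat S|Y,W]-\beta Y\|^2=O(\omega\epsilon).\label{eq:post}
\end{equation}

\emph{Step 4: Recovering the dirty paper variable.} The score of $Y$ given $W$
is $\bar\rho=\E[\rho|Y,W]$. Put $v=1/\|\bar\rho\|^2$. By~(\ref{eq:J}),
$v\ge\sigma^2/2$. By~(\ref{eq:stam}) and~(\ref{eq:hyp}),
$v\le\sigma^2\|Y\|^2/s\le2\sigma^2$. We may therefore apply
Lemma~\ref{lem:loc} with $A=Y$, $K=W$ and $b=10$. Let $V,\hat V,d,m$ be as in
that lemma, and define
\[
t=\frac s\alpha=\frac P{\alpha^2},\qquad
\lambda=\frac{\alpha\kappa+s}{\kappa+s}\in[\alpha,1],\qquad
U=\frac\lambda\alpha V,\qquad d_*=\frac{\sigma^2}\lambda.
\]
We measure the distance from Costa's scheme by
\[
\zeta=X+\alpha\hat S+\xi-\lambda V,\qquad f=\|\zeta\|^2,\qquad
p=\|Y-V+d_*\bar\rho\|^2.
\]
The aim of this step is to prove
\begin{equation}
f+p+m=O(\omega\epsilon).\label{eq:small}
\end{equation}

Apply~(\ref{eq:bridge}) with $\Omega=(V,W)$. We have
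$U-\hat S=(X+\xi-\zeta)/\alpha$ and $\alpha\ge\frac12$, so~(\ref{eq:xi})
and~(\ref{eq:WX}) give $w=O(\epsilon+f)$. Since $V$ is generated from $(Y,W)$,
and $W$ is independent of $T$,
\[
I(W;Y)=I(\Omega;Y)-I(V;Y|W)\le I(\Omega;Y)-I(\Omega;T).
\]
Put $\Delta=\DD_{d_*}(Y-V|\Omega)$. Then~(\ref{eq:bayes}) with
$(x,y)=(\kappa+s,\kappa+t)$ gives
\[
I(\Omega;Y)\le\cc_{\kappa+s}(Y)-\cc_{d_*}(Y-V)+\Delta
=\cc_{\kappa+t}(U)-\cc_{t-s}(U-Y)+\Delta.
\]
Subtract~(\ref{eq:bridge}), discarding its nonnegative divergence, and
use~(\ref{eq:bayes}) with $(x,y)=(s,t)$. With
$F=Y-\hat S-\alpha(U-\hat S)$, the result is
\begin{equation}
I(W;Y)\le\cc_s(Y-\hat S)-\cc_{\sigma^2}(F)+\Delta
+O\big(\omega(\epsilon+f)\big).\label{eq:mainineq}
\end{equation}

Now $\zeta=F+\sigma^2\rho$. By Lemma~\ref{lem:loc}(a),
$\ip V\rho=\ip V{\bar\rho}=-m/b$, and so $\ip F\rho=-1+\lambda m/b$. Expanding
$\|\zeta\|^2$ and using~(\ref{eq:J}) gives
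\[
\cc_{\sigma^2}(F)=\hh(\sigma^2)+\frac f{2\sigma^2}-\frac{\lambda m}b
+O(\omega\epsilon).
\]
Together with~(\ref{eq:hyp}), (\ref{eq:cs}) and~(\ref{eq:mainineq}), this yields
\begin{equation}
\frac f{2\sigma^2}\le\Delta+\frac mb+O\big(\omega(\epsilon+f)\big).\label{eq:f1}
\end{equation}

Next put $x=v/d_*\in[\frac14,2]$. Expanding $p$, and bounding $\Delta$ by
Lemma~\ref{lem:loc}(c), we have
\[
\frac p{2d_*}=\frac{d-v}{2d_*}+\frac{(x-1)^2}{2x}+\frac mb,\qquad
\Delta\le\frac{d-v}{2d_*}+\frac{x-1-\log x}2-\frac{d-v}{36}.
\]
Since $d_*\le2$ and $m\le5(d-v)/3$, the first identity shows that
$p=O\big(d-v+(x-1)^2\big)$. Also $d_*\ge\sigma^2$. Hence, for an absolute
constant $c\in(0,\frac12]$,
\begin{equation}
\frac p{2\sigma^2}-\Delta-\frac mb\ge
\frac{d-v}{36}+\frac12\Big(\log x+\frac1x-1\Big)\ge cp.\label{eq:f2}
\end{equation}

It remains to compare $p$ with $f$. Because $1-\lambda=(1-\alpha)\beta$,
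\[
\E[\zeta|Y,V,W]=\lambda(Y-V+d_*\bar\rho)
-(1-\alpha)\big(\E[\hat S|Y,W]-\beta Y\big).
\]
Here $1-\lambda\le1-\alpha\le\sigma^2/P$. So~(\ref{eq:post}) gives
\begin{equation}
p\le f+O\big(\sigma^2\omega(\epsilon+f)\big).\label{eq:f3}
\end{equation}
Combining~(\ref{eq:f1})--(\ref{eq:f3}) gives
$cf\le O(\omega(\epsilon+f))$, so $f=O(\omega\epsilon)$. Now~(\ref{eq:f3}) and
$m\le5(d-v)/3\le5p/3$ complete the proof of~(\ref{eq:small}).

\emph{Step 5: Two copies of the channel.} In this step, $\approx$ means
equality up to $O(\sqrt\omega\,\epsilon)$. Given $(T,W)$, let $(G',Y',V')$ be
an independent copy of $(G,Y,V)$. Primes denote quantities computed from this
copy. Use this $G'$ in the definition of $H_1$, so that
\[
H_1=G'-\hat S+Z'+(1-\theta_1)(\hat S-\beta Y).
\]
Next draw $Y''$ from $(V',W)$ with independent randomness, so that
$(Y'',V',W)$ has the law of $(Y,V,W)$. Let $\hat V''=\E[V'|Y'',W]$ and
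$\chi=\hat V''-V'$. Then $\|\chi\|^2=m$. We bound
\[
\Pi=\big\|\E[H_1\,|\,Y,V,W,Y'']\big\|^2
\]
from both sides.

Since $\lambda(V'-V)=(\xi'-\xi)-(\zeta'-\zeta)$, (\ref{eq:xi})
and~(\ref{eq:small}) give
\begin{equation}
\|V'-V\|^2\approx2\epsilon,\qquad\|\hat V''-V\|^2\approx2\epsilon.\label{eq:dist}
\end{equation}
The vector $Y''$ depends on the other variables only through $(V',W)$. Hence
\[
I(H_1;Y''|Y,V,W)\le I(V';Y''|Y,V,W)\le I(V';Y''|V,W)\le\|V'-V\|^2/20,
\]
where the last step is Lemma~\ref{lem:loc}(b). Also $V$ is independent of
$H_1$ given $(Y,W)$. By~(\ref{eq:tal}), (\ref{eq:post}) and $\nu_1\le2$,
\begin{equation}
\Pi\le4\big[\DD_{\nu_1}(H_1|Y,W)+I(H_1;Y''|Y,V,W)\big]
\le\tfrac25\epsilon+O(\sqrt\omega\,\epsilon).\label{eq:up}
\end{equation}

For the lower bound we correlate $H_1$ with $\hat V''-V=(V'-V)+\chi$. By the
definition of $\zeta$, together with~(\ref{eq:xi}) and~(\ref{eq:small}),
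\[
\ip{G-\hat S}V=\ip\xi V-\sigma^2\ip\rho V
=\frac{\|\xi\|^2-\ip\xi\zeta}\lambda+\frac{\sigma^2m}b\approx\epsilon.
\]
The difference $V'-V$ is orthogonal to $Z'$ and to every function of $(T,W)$.
Using also the conditional independence of the two copies, we get
\[
\ip{H_1}{V'-V}=\big(1+(1-\theta_1)\beta\big)\ip{G-\hat S}V\approx\epsilon.
\]
Given $(T,W)$, the vector $\chi$ is independent of $Y$, whose conditional mean
is $X+\hat S=Y'-(G'-\hat S)$. Thus
\[
\ip{H_1}\chi=\big(1+(1-\theta_1)\beta\big)\ip{\xi'-\sigma^2\rho'}\chi
+(1-\theta_1)\ip{\hat S-\beta Y'}\chi.
\]
Given $(Y',W)$, the vector $\chi$ is independent of $(T,G')$. The last inner
product is therefore $O(\sqrt{\omega\epsilon m})$ by~(\ref{eq:post}), and
$\rho'$ may be replaced by $\bar\rho'$. Furthermore $\ip{Y'-V'}\chi=0$, because
$\E[Y'|V',W,Y'']=V'$. Consequently
\[
|\ip{\xi'}\chi|\le\|\xi\|\sqrt m,\qquad
\sigma^2|\ip{\bar\rho'}\chi|=\lambda|\ip{Y'-V'+d_*\bar\rho'}\chi|\le\sqrt{pm}.
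\]
By~(\ref{eq:small}), $\ip{H_1}\chi\approx0$, and so
$\ip{H_1}{\hat V''-V}\approx\epsilon$. The vector $\hat V''-V$ is a function of
$(V,W,Y'')$. The Cauchy--Schwarz inequality and~(\ref{eq:dist}) now give
\[
\Pi\ge\frac{\ip{H_1}{\hat V''-V}^2}{\|\hat V''-V\|^2}
\ge\tfrac12\epsilon-O(\sqrt\omega\,\epsilon).
\]
Since $\epsilon>0$, this contradicts~(\ref{eq:up}) once $\omega$ is below an
absolute constant. \hfill$\blacksquare$

\emph{Outer bound in Theorem~\ref{thm:main}, part 1:} Put $x=e^{2I(S;T)}/Q$.
By~(\ref{eq:stam}) and~(\ref{eq:sens}),
$I(S;T_{\cA^c})\le\frac12\log(Q\Lambda_{\cA^c}(r))$. Adding the second
inequality of~(\ref{eq:sens}) gives the hypothesis of Lemma~\ref{lem:red} with
$a=0$. Hence $Qe^{-2I(S;T)}\ge D(0)$. Theorem~\ref{thm:gen} and Fano's
inequality finish the proof. \hfill$\blacksquare$

\subsection{Outer Bound with Side Information at the Receiver}
Let $P\ge8(Q+N_0)$, and let both terminals know $T$. We bound
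$I(W;Y|T)=h(Y|T)-h(G|T)$.

Let $K$ be a function of $T$. Let $(A,P')$ be either $(G,P)$ or $(S,P+N_0)$.
In both cases $Y-A$ is independent of $A$ given $T$, and $\|Y-A\|^2\le P'$.
By the Cram\'er--Rao inequality, $v=1/\JJ(A|K)\le Q+N_0\le P'/8$. Take $V$ from
Lemma~\ref{lem:loc} with $b=5v$. Then
\[
h(Y|T,V)\le\hh(P'+d),\qquad I(V;Y|T)\le I(V;A|T)\le I(V;A|K).
\]
The first bound holds because $\|Y-\E[A|T,V]\|^2\le P'+d$. Adding the two
bounds and using Lemma~\ref{lem:loc}(c), we get
\begin{align}
h(Y|T)-h(A|K)&\le\hh(P'+d)-h(A|V,K)\nonumber\\
&\le\tfrac12\log\Big(1+\frac{P'}v\Big)
+(d-v)\Big(\frac1{2(P'+v)}-\frac1{18v}\Big)
\le\tfrac12\log\big(1+P'\JJ(A|K)\big).\label{eq:rx}
\end{align}

Let $a=1/(P+N_0)$, and define $x$ by $h(Y|T)-h(S|T)=\frac12\log(1+x/a)$.
Use~(\ref{eq:rx}) with $A=S$ and $K=T_{\cA^c}$. With~(\ref{eq:sens}), this
gives the hypothesis of Lemma~\ref{lem:red}. Writing $D=D(a)$, we conclude that
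\[
h(Y|T)-h(S|T)\le\tfrac12\log\big(1+(P+N_0)/D\big).
\]
If $h(G|T)-h(S|T)\ge\frac12\log(1+N_0/D)$, subtraction gives
\[
I(W;Y|T)\le\tfrac12\log\Big(1+\frac P{D+N_0}\Big).
\]
Otherwise~(\ref{eq:JG}) gives $\JJ(G|T)\le1/(D+N_0)$, and~(\ref{eq:rx}) with
$A=G$ and $K=T$ gives the same bound. Fano's inequality proves the outer bound
in part 2. \hfill$\blacksquare$

\subsection{Achievability of Capacity}\label{sec:ach}
The coding schemes are standard, and they work for every $P$.

\emph{Sensor encoding:} Let $r$ attain $D(a)$. For each $k$ with $r_k>0$, let
$\hat M_k$ be $M_k$ plus independent white Gaussian noise, chosen so that
$\hat M_k-S$ has variance $N_k/(1-e^{-2r_k})$. The other sensors are silent.
The minimum mean squared error of $S$ given $\hat M_\cL$ is then $D(a)$.
Suppose the decoder of the descriptions has an observation $B$ of $S$ in
independent Gaussian noise of variance $1/a$, or no observation if $a=0$. The
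right side of~(\ref{eq:BT}) equals $I(M_\cA;\hat M_\cA|\hat M_{\cA^c},B)$.
So~(\ref{eq:BT}) are the Berger--Tung conditions for delivering $\hat M_\cL$.
They can be made strict by leaving a small fraction of the symbols undescribed.

\emph{Links to the transmitter:} Take $a=0$. For any $D>D(0)$ and large $n$,
the transmitter obtains $\hat S(T)$ with $\|S-\hat S\|^2\le D$~\cite{Oohama,PTR}.
Treat each block as one use of a channel with state $T$. Let $X\sim\phi_P$ be
independent of $(S,T,Z_0)$, and put $U=X+\alpha\hat S$ with
$\alpha=P/(P+D+N_0)$. The Gel'fand--Pinsker theorem~\cite{GP} achieves
\[
I(U;Y)-I(U;T)=\hh(P)-h(U|Y)\ge\hh(P)-\hh\big(\|U-\alpha Y\|^2\big)
\ge\tfrac12\log\Big(1+\frac P{D+N_0}\Big),
\]
since $U-\alpha Y=(1-\alpha)X-\alpha(G-\hat S)$. See~\cite{BYS} for
second-moment bounds of this kind.

\emph{Links to the receiver:} Use a Gaussian codebook of power $P$. Then $Y$
serves as $B$, with $a=1/(P+N_0)$. Compress-and-forward with several
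relays~\cite{KGG} achieves
$I(X;Y|\hat M_\cL)=\frac12\log\big(1+\frac P{D(a)+N_0}\big)$.

\emph{Strict inequality:} Let $r$ attain $D(0)$, and let $a>0$. Then
(\ref{eq:BT}) is strict for every nonempty $\cA$. Indeed, if some $k\in\cA$ has
$r_k>0$, the logarithm is strictly smaller than it is for $a=0$. Otherwise the
right side is zero. So $r_1$ can be increased, and $D(a)<D(0)$. This completes
the proof of Theorem~\ref{thm:main}. \hfill$\blacksquare$

\section{SPECIALIZATION AND GENERALIZATION}\label{sec:gen}
\subsection{Single Observation}
For $L=1$, (\ref{eq:BT}) can be solved for $r_1$. Under the respective
conditions of Theorem~\ref{thm:main}, each capacity equals
\begin{equation}
\frac12\log\Bigg(1+\frac P{Q\frac{\tilde N}{Q+\tilde N}+N_0}\Bigg).\label{eq:one}
\end{equation}
This is the formula of~\cite{PR} with an effective observation noise $\tilde N$.

\subsubsection{Link to the receiver}
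Here
\[
\tilde N=N_1+\frac1{e^{2R_1}-1}\Big(N_1+Q\,\frac{P+N_0}{P+Q+N_0}\Big).
\]
Thus the rate proposed by Ahlswede and Han~\cite{AH} is the capacity of this
channel for $P\ge8(Q+N_0)$.

\subsubsection{Link to the transmitter}
Here
\[
\tilde N=N_1+\frac{N_1+Q}{e^{2R_1}-1}.
\]
Thus quantization followed by dirty paper coding is optimal for
$P\ge K_0(Q+N_0)^2/N_0$.

\emph{Remark:} The two effective noises differ by
$Q^2/[(e^{2R_1}-1)(P+Q+N_0)]$. With the other parameters fixed,
$C_{\rm R}-C_{\rm T}$ is therefore of order $1/P$.

\subsection{Arbitrary Side Information at the Transmitter}
Theorem~\ref{thm:gen} allows any $T$, such as a hash of $S$, a non-Gaussian
observation, or the output of a network of interacting sensors. Its bound
\[
C(I_0)=\tfrac12\log\Big(1+\frac P{Qe^{-2I_0}+N_0}\Big)
\]
is, by~(\ref{eq:PR}), the capacity with one observation in Gaussian noise of
variance $Q/(e^{2I_0}-1)$. Above the threshold, the observation model
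of~\cite{PR} is therefore the best one for the transmitter among all models
with the same mutual information.

The order of the threshold cannot be improved when $Q\ge2N_0$. With
$D=Qe^{-2I_0}$,
\[
C'(I_0)=\frac{PD}{(D+N_0)(P+D+N_0)}.
\]
This is strictly decreasing in $D$ when $D^2>N_0(P+N_0)$. If $Q\ge2N_0$ and
$P<(Q+N_0)^2/(3N_0)$, then $Q^2>N_0(P+N_0)$. So $C$ is strictly convex near
$I_0=0$. Using Gaussian observations of different quality on the two halves of
the block then achieves more than $C(I_0)$.

The same holds for part 1 of Theorem~\ref{thm:main} with $L=1$ and small $N_1$.
The transmitter rate~(\ref{eq:one}) is always achievable and tends to $C(R_1)$
as $N_1\to0$. For small $R_1$, an unequal division of the link rate between
the two halves therefore improves on it.

\section{CONCLUSION}\label{sec:concl}
We found the capacity of a Gaussian channel whose interference is described
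by noisy sensors over links of finite rate, when the power is above a threshold
and all links end at the same terminal. In this range the descriptions are
worth strictly more at the receiver than at the transmitter. The capacities
below the thresholds remain open. So does the capacity when some links end at
each terminal, for which part 2 of Theorem~\ref{thm:main} gives only an upper
bound.

\end{document}
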